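# Sharp conditions for universally consistent regression estimation in general point process models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the regression function of an arbitrary finite point process from independent copies. The points may depend in any way on each other and on their number $N$, and the responses need only a second moment. For least squares estimators over sieves with $K_n$ terms and coefficients bounded by $\beta_n$ we find the exact growth condition for universal consistency. Under $EN^r<\infty$, $r>1$, it is $(K_n\beta_n)^2=O(n^{1-1/r})$, and under $EN\log^+N<\infty$ it is $(K_n\beta_n)^2=O(\log n)$. Under $EN<\infty$ alone no estimator of any kind is universally consistent. More generally, we characterize the families of distributions of $N$ which admit a universally consistent estimator.

*Keywords:* universal consistency, point processes, informative cluster size, least squares, sieves, neural nets

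## 1 Introduction

This paper is about universally consistent regression estimation when each observation is a random cloud of points. Döhler and Rüschendorf (2003) treated random sampling processes, in which the points are iid and independent of their number $N$. Assuming $EN^r<\infty$ for some $r>6$, they showed that there exists a sieve over which the least squares estimator is universally strongly consistent. Their sieve comes from a diagonal argument and has no specified growth rate.

We remove both independence assumptions, weaken the moment condition to any superlinear moment, and determine exactly which of their sieves work (Theorem 2.1). We then determine exactly what must be known about the law of $N$ for any universally consistent estimator to exist (Theorem 4.1).

For iid pairs, consistency of sieved least squares estimators is studied in Lugosi and Zeger (1995), Krzyżak, Linder, and Lugosi (1996), and Györfi, Kohler, Krzyżak, and Walk (2002). Dependence within groups is allowed by Shimizu (2024) for kernel estimators, and by Yan, Yao, and Zhou (2025) and Li (2026) for deep nets. These three papers obtain rates for smooth regression functions and deterministic group sizes. Random group sizes are considered for linear regression by Nevalainen, Datta, and Oja (2014), who allow informative sizes, and by Chiang, Sasaki, and Wang (2023), who allow heavy tails. Blanchard and Jaillet (2023) prove an impossibility result for unbounded responses in online regression with general non-iid covariate sequences. We know of no earlier necessary and sufficient condition for universal consistency in the following model.

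Let $\Phi=\sum_{j=1}^N\varepsilon_{(X_j,Y_j)}$ be any point process on $\mathbb R^k\times\mathbb R$, multiple points being allowed, such that
$$0<EN<\infty,\qquad E\sum_{j=1}^NY_j^2<\infty. \tag{1.1}$$
Let $(X,Y)$ be a typical point, that is, a pair with law $E\Phi/EN$. The regression function is $m(x)=E(Y\mid X=x)$. For random sampling processes this is the usual definition. We write $\mu=EN\cdot P^X$ for the intensity measure of the locations, $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\langle g,\nu\rangle=\int g\,d\nu$. Functions of $x$ are also regarded as functions of $(x,y)$.

The data are iid copies $\Phi_i=\sum_{j\le N_i}\varepsilon_{(X_{ij},Y_{ij})}$ of $\Phi$. We use the function classes of Döhler and Rüschendorf (2003).

**Condition A)** $\mathcal F$ is the linear span of a VC-subgraph class $\mathcal F_0$ of functions $\mathbb R^k\to[0,1]$, and $\mathcal F$ is dense in $L^2(P)$ for every probability measure $P$ on $\mathbb R^k$.

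The standard examples are sigmoidal neural nets and radial basis function nets with a monotone kernel. To make suprema measurable we take probability spaces to be complete and, as in these examples, $\mathcal F_0$ to have a jointly Borel parametrization by a Polish space. Put
$$\mathcal F(\beta,K)=\Big\{\sum_{i=1}^Kc_if_i:\ f_i\in\mathcal F_0,\ |c_i|\le\beta\Big\},\qquad \mathcal F_n=\mathcal F(\beta_n,K_n),\qquad B_n=K_n\beta_n.$$
The least squares estimator $\widehat m_n$ is any measurably chosen minimizer over $\mathcal F_n$ of
$$J_n(f)=\frac1n\sum_{i=1}^n\sum_{j=1}^{N_i}(Y_{ij}-f(X_{ij}))^2. \tag{1.2}$$
If the infimum is not attained, any member of $\mathcal F_n$ that comes within $1/n$ of it may be taken. An estimator $m_n$ is *strongly* (*weakly*) *consistent* for $\Phi$ if $\|m_n-m\|\to0$ almost surely (in probability).

## 2 The exact growth condition for sieved least squares estimators

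In this section we state the main theorem and reduce its positive part to bounds for two empirical processes. Moments of $N$ are measured on the following scale.

**Condition B)** $\psi:[0,\infty)\to[0,\infty)$ satisfies $\psi(0)=0$ and $\psi(1)=1$. On $(0,\infty)$, $\psi(t)/t$ is nondecreasing and $\psi(t)/t^R$ is nonincreasing for some $R\in(1,\infty)$.

Such a $\psi$ is an increasing bijection. Its inverse $b=\psi^{-1}$ satisfies
$$(v/u)^{1/R}\le b(v)/b(u)\le v/u,\qquad 0<u\le v. \tag{2.1}$$

**Theorem 2.1 (Exact condition for universal consistency)** *Assume A) and B). Let $K_n$, $\beta_n$ be deterministic with $K_n\to\infty$ and $B_n\to\infty$. The following are equivalent.*

*a) $B_n^2=O\big(n/\psi^{-1}(n)\big)$.*

*b) $\widehat m_n$ is strongly consistent for every point process with (1.1) and $E\psi(N)<\infty$.*

*c) $\widehat m_n$ is weakly consistent for every such process.*

*If a) fails, there are such a process and a deterministic subsequence along which $\|\widehat m_n-m\|\to\infty$ a.s., whichever minimizers are chosen.*

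Three special cases are:

| Moment assumption | Necessary and sufficient condition |
|---|---|
| $EN^r<\infty$, $1<r<\infty$ | $K_n\beta_n=O(n^{(r-1)/(2r)})$ |
| $EN\log^+N<\infty$ | $K_n\beta_n=O(\sqrt{\log n})$ |
| $EN<\infty$ | cannot be met |

The threshold is the same for every class $\mathcal F_0$ satisfying A). For random sampling processes the points can be pooled into one iid sample, and this elementary observation removes the moment condition altogether.

**Corollary 2.2 (Random sampling processes)** *Assume A), $K_n\to\infty$, $B_n\to\infty$, and $B_n^2=O(n^{1-\delta})$ for some $\delta\in(0,1)$. Let the $(X_j,Y_j)$ be iid copies of $(X,Y)$ with $EY^2<\infty$. Let $N$ be independent of them and finite, with $P(N\ge1)>0$. Then $\int(\widehat m_n-m)^2dP^X\to0$ a.s., even if $EN=\infty$.*

Both results are proved at the end of Section 3. We shall use that
$$\sum_{i=1}^da_if_i\in\mathcal F(\beta,K)\quad\text{if } f_i\in\mathcal F_0,\ d\le K,\ \max_i|a_i|\le \frac{K\beta}{2d}. \tag{2.2}$$
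To see this, repeat each $f_i$ exactly $\lfloor K/d\rfloor\ge K/(2d)$ times.

Let $\mathcal H$ be the set of finite sums $\sum c_if_i$ with $f_i\in\mathcal F_0$ and $\sum|c_i|\le1$. Define
$$\|g\|_n^2=\frac1n\sum_{i=1}^n\langle g^2,\Phi_i\rangle,\qquad \xi_i=\sum_{j=1}^{N_i}(Y_{ij}-m(X_{ij}))\varepsilon_{X_{ij}},\qquad Q_i=\sum_{j=1}^{N_i}(Y_{ij}-m(X_{ij}))^2.$$
We drop the index $i$ for the corresponding quantities of $\Phi$. The definition of $m$ and the Cauchy–Schwarz inequality give
$$EQ<\infty,\qquad E\langle f,\xi\rangle=0\ \ (f\in\mathcal F),\qquad \|\xi\|_{TV}^2\le NQ, \tag{2.3}$$
where $\|\xi\|_{TV}$ is the total mass of $|\xi|$. The two empirical processes are
$$D_n=n\sup_{h\in\mathcal H}\big(\|h\|^2-128\|h\|_n^2\big),\qquad W_n=\sup_{f\in\mathcal F_0}\Big|\sum_{i=1}^n\langle f,\xi_i\rangle\Big|.$$
Both are nonnegative. Put $\Delta_n=D_n/n+(W_n/n)^2$.

**Lemma 2.3 (Error decomposition)** *For every sample and every $f\in\mathcal F_n$,*
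$$\|\widehat m_n-f\|^2\le512\|f-m\|_n^2+1024\,\frac{B_nW_n}{n}+4\,\frac{B_n^2D_n}{n}+\frac{256}{n}. \tag{2.4}$$
*If $K_n\to\infty$, $B_n\to\infty$ and $B_n^2\Delta_n\to0$ a.s., then $\widehat m_n$ is strongly consistent. Here $K_n$ and $\beta_n$ may be random.*

**Proof:** The function $(\widehat m_n-f)/(2B_n)$ lies in $\mathcal H$. Expanding the squares in $J_n(\widehat m_n)\le J_n(f)+1/n$ around $m$ therefore gives
$$\|\widehat m_n-m\|_n^2\le\|f-m\|_n^2+\frac2n\sum_{i=1}^n\langle\widehat m_n-f,\xi_i\rangle+\frac1n\le\|f-m\|_n^2+\frac{4B_nW_n+1}{n}.$$
By the definition of $D_n$,
$$\|\widehat m_n-f\|^2\le128\|\widehat m_n-f\|_n^2+\frac{4B_n^2D_n}{n}\le256\big(\|\widehat m_n-m\|_n^2+\|f-m\|_n^2\big)+\frac{4B_n^2D_n}{n}.$$
These two bounds give (2.4).

By (2.2), a fixed $f\in\mathcal F$ belongs to $\mathcal F_n$ for all large $n$. The strong law gives $\|f-m\|_n\to\|f-m\|$ a.s. Hence $\limsup_n\|\widehat m_n-m\|\le(1+\sqrt{512})\|f-m\|$ a.s. Let $f$ run through a sequence converging to $m$ in $L^2(\mu)$. □

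## 3 A one-sided uniform law of large numbers for point processes

Throughout this section we assume A) and (1.1). Constants $C$ depend only on $\mathcal F_0$ and $R$. We use two standard results.

- There are constants $A_0,v$ such that, for every probability measure $P$ and $0<\epsilon\le1$, the class $\mathcal F_0$ contains an $\epsilon$-net in $L^2(P)$ with at most $(A_0/\epsilon)^v$ elements (van der Vaart and Wellner (1996), Theorem 2.6.7).
- Let $\sigma_i$ be independent random signs, and let $T\subset\mathbb R^n$ contain $0$ and lie in the centred Euclidean ball of radius $\kappa$. Then the $L^2$-norm of $\sup_{z\in T}|\sum\sigma_iz_i|$ is at most $C\int_0^\kappa\sqrt{\log D(\epsilon,T)}\,d\epsilon$, where $D(\epsilon,T)$ is the Euclidean packing number (Pollard (1990), Section 3).

Part a) of the next lemma is Maurey's sampling argument, in the form used for margin bounds by Schapire, Freund, Bartlett, and Lee (1998).

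**Lemma 3.1** *a) Let $M\ge1$ points of $\mathbb R^k$ be given, and let $1/(2\sqrt M)\le s\le1$. There is a set $\mathcal G$ of functions with $\log|\mathcal G|\le Cs^{-2}\log^2(e+M)$ such that every $h\in\mathcal H$ is within $s/4$ of some $g\in\mathcal G$ at all $M$ points.*

*b) For finitely supported signed measures $\nu_1,\dots,\nu_n$,*
$$E\sup_{f\in\mathcal F_0}\Big|\sum_i\sigma_i\langle f,\nu_i\rangle\Big|^2\le C\sum_i\|\nu_i\|_{TV}^2.$$

**Proof:** a) Take an $s/(8\sqrt M)$-net $\mathcal G_0$ of $\mathcal F_0$ for the empirical measure of the points. It has at most $(16A_0M)^v$ elements, and it is an $s/8$-net for the maximum norm on the points. So every $h\in\mathcal H$ is within $s/8$ of a convex combination $\bar h$ of elements of $\mathcal G_0\cup(-\mathcal G_0)$.

Draw $q=\lceil128s^{-2}\log(3M)\rceil$ elements independently according to the weights of $\bar h$. By Hoeffding's inequality, their average differs from $\bar h$ by more than $s/8$ at one of the points with probability at most $2Me^{-qs^2/128}<1$. Hence the set of all such averages will do. It has at most $(2|\mathcal G_0|)^q$ elements.

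b) We may assume $\kappa^2=\sum\|\nu_i\|_{TV}^2>0$. For the probability measure $P=\kappa^{-2}\sum\|\nu_i\|_{TV}|\nu_i|$, Cauchy–Schwarz gives $\sum_i\langle g,\nu_i\rangle^2\le\kappa^2\int g^2dP$. Thus the set of vectors $(\langle f,\nu_i\rangle)_{i\le n}$, $f\in\mathcal F_0$, lies in the ball of radius $\kappa$ and has $\epsilon\kappa$-nets of size at most $(A_0/\epsilon)^v$. Add the origin and apply the second result above. □

We shall sort the observations by their size. For $A\subset\mathbb N=\{1,2,\dots\}$ put
$$Z_n(A)=\sup_{h\in\mathcal H}\sum_{i=1}^n\Big(E\big[\langle h^2,\Phi\rangle1_A(N)\big]-64\langle h^2,\Phi_i\rangle1_A(N_i)\Big).$$
This quantity is subadditive over disjoint sets $A$, and
$$0\le Z_n(A)\le nE[N1_A(N)],\qquad D_n\le2Z_{2^a}(\mathbb N)\quad\text{for }2^a\le n<2^{a+1}. \tag{3.1}$$
The last inequality follows by dropping the observations with $i>2^a$.

For $N\equiv1$ the next bound is a form of the optimistic rate inequality of Srebro, Sridharan, and Tewari (2010, Theorem 1). We need it for dependent points, and we need the logarithm to involve only the expected number of observations whose size lies in $A$.

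**Proposition 3.2** *If $t\ge1$ and $A\subset\mathbb N\cap[1,t]$, then*
$$\big(EZ_n(A)^R\big)^{1/R}\le C\,t\log^3\big(e+nP(N\in A)\big).$$

**Proof:** In the first step we reduce to one point per observation. Add an extra point $\partial$ at which all functions vanish. Given the data, draw $U_1,\dots,U_n$ independently as follows. If $N_i\in A$, select each index $j\le N_i$ with probability $1/t$, these events being disjoint, and put $U_i=X_{ij}$. If no index is selected, or if $N_i\notin A$, put $U_i=\partial$. The $U_i$ are iid, and
$$E\big(h^2(U_i)\mid\Phi_1,\dots,\Phi_n\big)=t^{-1}\langle h^2,\Phi_i\rangle1_A(N_i).$$
Let $(U_i')$ be a copy of $(U_i)$ that is independent of everything else, and put
$$Z'=\sup_{h\in\mathcal H}\sum_{i=1}^n\big(h^2(U_i')-64h^2(U_i)\big).$$
Then $Z_n(A)\le tE(Z'\mid\Phi_1,\dots,\Phi_n)$. By Jensen's inequality it suffices to bound the $L^R$-norm of $Z'$.

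In the second step we exchange $U_i$ and $U_i'$ according to independent fair coins, which leaves the law of $Z'$ unchanged. Condition on the values before the exchange, and let $M$ be the number of those $2n$ values that differ from $\partial$. If $M=0$, then $Z'=0$. Otherwise let $j_0\ge1$ be minimal with $4^{j_0}\ge M$, so that $4^{j_0}\le4M$.

For $1\le j\le j_0$ put $s_j=2^{-j}$. Let $\mathcal G_j$ be given by Lemma 3.1 a) for these $M$ points and $s=s_j$; it does not depend on the coins. Define
$$T_j=\max_{g\in\mathcal G_j}\sum_{i=1}^n\Big(1\{|g(U_i')|>\tfrac34s_j\}-3\cdot1\{|g(U_i)|>\tfrac34s_j\}\Big).$$
For fixed $g$ the summands are conditionally independent. Each is constantly $0$, constantly $-2$, or uniform on $\{1,-3\}$. Since $(e^{1/2}+e^{-3/2})/2<1$, the exponential Markov inequality shows that $T_j>2\log|\mathcal G_j|+2x$ has conditional probability at most $e^{-x}$. So the conditional $L^R$-norm of $s_j^2T_j^+$ is at most $C\log^2(e+M)$.

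The approximation property of $\mathcal G_j$ gives, for every $h\in\mathcal H$,
$$\sum_i1\{|h(U_i')|>s_j\}\le T_j+3\sum_i1\{|h(U_i)|>s_j/2\}.$$
For $|u|\le1$ we also have
$$u^2\le4^{-j_0}+4\sum_{j=1}^{j_0}s_j^21\{|u|>s_j\},\qquad\sum_{j=1}^{j_0}s_j^21\{|u|>s_j/2\}\le\frac{16}3u^2.$$
Apply the first of these to the at most $M$ nonzero values $h(U_i')$, and the second to the values $h(U_i)$. This yields $Z'\le1+4\sum_{j\le j_0}s_j^2T_j^+$. Hence the conditional $L^R$-norm of $Z'$ is at most $C\log^3(e+M)$.

Finally, put $z=e+2nP(N\in A)$. Then $EM\le z$ and $\log(e+M)\le\log z+\log(1+M/z)$. Since $\log^{3R}(1+x)\le Cx$ for $x\ge0$, we obtain $E\log^{3R}(e+M)\le C\log^{3R}z$. □

To handle $W_n$, define
$$\tau(t)=E[N1\{N>t\}],\qquad\tau_n(t)=\frac1n\sum_{i=1}^nN_i1\{N_i>t\},\qquad\bar Q_n=\frac1n\sum_{i=1}^nQ_i,$$
$$V_a(t)=\max_{n\le2^{a+1}}\sup_{f\in\mathcal F_0}\Big|\sum_{i=1}^n\Big(\langle f,\xi_i\rangle1\{N_i\le t\}-E\big[\langle f,\xi\rangle1\{N\le t\}\big]\Big)\Big|.$$

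**Lemma 3.3** *For $t\ge1$ and $2^a\le n<2^{a+1}$,*
$$W_n/n\le2^{-a}V_a(t)+\sqrt{\tau(t)EQ}+\sqrt{\tau_n(t)\bar Q_n}, \tag{3.2}$$
$$EV_a(t)^2\le C\,2^aE[NQ1\{N\le t\}]. \tag{3.3}$$

**Proof:** For (3.2), split the centred variables $\langle f,\xi_i\rangle$ according to whether $N_i\le t$. Bound the part with $N_i>t$ and its expectation by (2.3) and Cauchy–Schwarz.

The supremum in the definition of $V_a(t)$ is a nonnegative submartingale in $n$. Doob's inequality and symmetrization give
$$EV_a(t)^2\le16\,E\sup_{f\in\mathcal F_0}\Big|\sum_{i\le2^{a+1}}\sigma_i\langle f,\xi_i\rangle1\{N_i\le t\}\Big|^2.$$
Apply Lemma 3.1 b) conditionally on the data, and then (2.3). □

The next theorem is the central estimate. Splitting $N$ at its dyadic quantiles makes the logarithms of Proposition 3.2 disappear, which is what allows an exact threshold. The bound for $W_n$ follows the classical truncation proof of the Marcinkiewicz–Zygmund law.

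**Theorem 3.4 (One-sided uniform law)** *Assume B) and $E\psi(N)<\infty$. Then, almost surely,*
$$D_n=o(b(n)),\qquad W_n^2=o(n\,b(n)).$$
*In particular $\Delta_n=o(b(n)/n)$ a.s.*

**Proof:** Write $b_a=b(2^a)$. For fixed $\delta\in(0,1]$, Condition B) gives $\psi(\delta b_a)\ge\delta^R2^a$ and
$$\tau(\delta b_a)\le\frac{\delta b_a}{\psi(\delta b_a)}E\big[\psi(N)1\{N>\delta b_a\}\big]=o(2^{-a}b_a). \tag{3.4}$$

*Step 1: the bound for $D_n$.* Let $t_l=\min\{t\in\mathbb N_0:P(N>t)\le2^{-l}\}$, so that $t_0=0$. For $l\ge1$ put $A_l=\mathbb N\cap(t_{l-1},t_l]$. Then $P(N\in A_l)\le2^{1-l}$. For $j\ge1$ we have $t_l\ge j$ if and only if $2^{-l}<P(N\ge j)$. Hence
$$\sum_l2^{-l}\psi(t_l)=\sum_{j\ge1}\big(\psi(j)-\psi(j-1)\big)\sum_{l:\,t_l\ge j}2^{-l}\le2E\psi(N).$$
In particular $t_l\le b_l$ for all large $l$, and for these $l$ Condition B) gives $(t_l/b_l)^R\le2^{-l}\psi(t_l)$. Thus the sequence $(t_l/b_l)$ belongs to $\ell^R$.

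Put $G_a=b_a^{-1}\sum_{l=1}^aZ_{2^a}(A_l)$, where empty sets $A_l$ contribute zero. Proposition 3.2 and (2.1) give
$$(EG_a^R)^{1/R}\le C\sum_{l=1}^a\frac{t_l}{b_l}\,2^{-(a-l)/R}(a-l+1)^3.$$
The right side is the convolution of a sequence in $\ell^R$ with a sequence in $\ell^1$, so it belongs to $\ell^R$. Therefore $\sum_aEG_a^R<\infty$, and $G_a\to0$ a.s.

For the remaining sizes, (3.1) and (3.4) give
$$Z_{2^a}\big(\mathbb N\cap(t_a,\infty)\big)\le2^a\tau(t_a)\le2^a\big(\delta b_aP(N>t_a)+\tau(\delta b_a)\big)\le\delta b_a+o(b_a).$$
Since $\delta$ is arbitrary, $Z_{2^a}(\mathbb N)=o(b_a)$ a.s. By (3.1), $D_n=o(b(n))$ a.s.

*Step 2: the bound for $W_n$.* We use Lemma 3.3 with $t=b_a$. Since $b_{a+1}\ge2^{1/R}b_a$,
$$\sum_a\frac{EV_a(b_a)^2}{2^ab_a}\le C\,E\Big[Q\sum_{a:\,b_a\ge N}\frac N{b_a}\Big]\le C\,EQ<\infty.$$
So $V_a(b_a)^2=o(2^ab_a)$ a.s. Moreover,
$$\sum_a2^{a+1}P(N>b_a)=\sum_a2^{a+1}P(\psi(N)>2^a)\le4E\psi(N).$$
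By the Borel–Cantelli lemma, a.s. $\tau_n(b_a)=0$ for all large $a$ and all $n<2^{a+1}$. Now (3.2) and (3.4) show that $(W_n/n)^2=o(2^{-a}b_a)$ a.s., uniformly in $2^a\le n<2^{a+1}$. In this range $2^{-a}b_a\le2b(n)/n$. □

**Proof of Theorem 2.1:** Theorem 3.4 and Lemma 2.3 show that a) implies b), and b) clearly implies c). It remains to prove the last assertion, so suppose $\limsup_n B_n^2b(n)/n=\infty$.

Fix distinct points $x_0,x_1,\ldots\in\mathbb R^k$. Apply A) to the uniform distribution on $\{x_0,\dots,x_l\}$. It shows that the restrictions of $\mathcal F_0$ to this set span $\mathbb R^{l+1}$, and hence contain a basis. By (2.2) there is $c_l>0$ with the following property: if $K_n\ge l+1$, then any values in $[-c_lB_n,c_lB_n]$ at $x_0,\dots,x_l$ are interpolated by a member of $\mathcal F_n$.

Starting with $n_0=1$, choose integers $n_l$, $l\ge1$, such that
$$K_{n_l}\ge l+1,\qquad n_l\ge4^ln_{l-1},\qquad b(n_l)\ge16^l,\qquad y_l:=2^l\sqrt{n_l/b(n_l)}\le c_lB_{n_l}.$$
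The last requirement can be met because a) fails. By (2.1), the $y_l$ increase and $n_l\ge16^l$. Put $M_l=\lceil b(n_l)\rceil$ and define
$$\Phi=\begin{cases}\varepsilon_{(x_l,y_l)}&\text{with probability }q_l=l/n_l,\quad l\ge1,\\ M_l\,\varepsilon_{(x_l,0)}&\text{with probability }u_l=2^{-l}/n_l,\quad l\ge1,\\ \varepsilon_{(x_0,0)}&\text{otherwise.}\end{cases}$$
This is well defined because $\sum_l(q_l+u_l)\le\sum_l(l+1)16^{-l}<1$. From $\psi(M_l)\le2^Rn_l$ we get $E\psi(N)<\infty$. Also
$$E\sum_jY_j^2=\sum_l\frac{l\,4^l}{b(n_l)}<\infty.$$
So $\Phi$ belongs to the class considered. Since $u_lM_l\ge2^{-l}b(n_l)/n_l\ge q_l$,
$$m(x_l)=\frac{q_ly_l}{q_l+u_lM_l}\le\frac{y_l}2,\qquad\mu(\{x_l\})\,y_l^2\ge u_lM_ly_l^2\ge2^l. \tag{3.5}$$

Let $\Omega_l$ be the event that, among $\Phi_1,\dots,\Phi_{n_l}$, the configuration $\varepsilon_{(x_l,y_l)}$ occurs, the configuration $M_l\varepsilon_{(x_l,0)}$ does not occur, and no location $x_j$ with $j>l$ occurs. Then
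$$P(\Omega_l^c)\le e^{-l}+2^{-l}+\sum_{j>l}(j+1)4^{-j}.$$
This is summable, so a.s. $\Omega_l$ holds for all large $l$.

On $\Omega_l$ the average response at every observed location lies in $[0,y_l]$, and at $x_l$ it equals $y_l$. Some member of $\mathcal F_{n_l}$ interpolates these averages. Hence the minimum of (1.2) is attained, and every minimizer interpolates them. In particular $\widehat m_{n_l}(x_l)=y_l$. By (3.5), $\|\widehat m_{n_l}-m\|^2\ge2^{l-2}$ on $\Omega_l$. □

**Proof of Corollary 2.2:** List the pairs $(X_{ij},Y_{ij})$ in lexicographic order. Conditioning on $(N_i)$ shows that they form an infinite iid sequence. Regard its members as one-point processes, and let $\Delta_s^*$ be the quantity $\Delta_s$ for this sequence. Theorem 3.4 with $\psi(t)=t^{1/\delta}$ gives $\Delta_s^*=o(s^{\delta-1})$ a.s.

For $S_n=N_1+\dots+N_n$ we have $\liminf S_n/n>0$ a.s., so $B_n^2\Delta^*_{S_n}\to0$ a.s. The estimator $\widehat m_n$ minimizes the average loss of the first $S_n$ pairs over $\mathcal F_n$ up to $1/S_n$. Apply the pathwise inequality (2.4) to these $S_n$ observations and conclude as in Lemma 2.3. □

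**Remark 3.5** *The sufficiency proofs use only that $\mathcal F_n\subset B_n\mathcal H$ and that each $f\in\mathcal F$ eventually belongs to $\mathcal F_n$. So they also cover nets of unrestricted width whose outer weights have $\ell^1$-norm at most $B_n$. The necessity in Theorem 2.1 concerns the full class of point processes. We do not claim that the growth condition in Corollary 2.2 is necessary.*

## 4 Existence of universally consistent estimators

Theorem 2.1 leaves open whether data-dependent sieves, or entirely different estimators, can manage with $EN<\infty$. We now answer this question for an arbitrary assumption on the law of $N$.

For a law $p=(p_j)$ on $\mathbb N_0$ put
$$\lambda(p)=\sum_jjp_j,\qquad\bar p(t)=\sum_{j>t}p_j,\qquad\tau^p(t)=\sum_{j>t}jp_j.$$
We use the metric $d(p,q)=\sup_t|\bar p(t)-\bar q(t)|$. By Scheffé's lemma it induces the total variation topology. The maps $p\mapsto\lambda(p)$ and $p\mapsto\tau^p(t)$ are lower semicontinuous. For a family $\mathcal N$ of laws with $0<\lambda(p)<\infty$, let $\mathcal P(\mathcal N)$ be the class of all point processes satisfying (1.1) for which the law of $N$ lies in $\mathcal N$.

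**Theorem 4.1 (Existence of consistent estimators)** *Assume A). The following are equivalent.*

*a) Some estimator is weakly consistent for every $\Phi\in\mathcal P(\mathcal N)$.*

*b) One can choose $K_n=\beta_n$ as a function of $N_1,\dots,N_n$ such that $\widehat m_n$ is strongly consistent for every $\Phi\in\mathcal P(\mathcal N)$.*

*c) $\mathcal N$ is a countable union of relatively closed sets such that the restriction of $\lambda$ to each of them is continuous.*

Criteria in terms of countable unions of closed sets go back to Dembo and Peres (1994) in hypothesis testing, and our selection of one such set from the data follows their approach. Related criteria for prediction are in Santhanam and Anantharam (2015) and Wu and Santhanam (2020). The idea of hiding a large contribution to a mean in a rare event is that of Bahadur and Savage (1956).

**Proof:** Clearly b) implies a).

*c) implies b).* Let $\mathcal N=\bigcup_{j\ge1}\mathcal N_j$ as in c), and let $p\in\mathcal N$ be the true law of $N$. We first construct a consistent upper bound for $EN$.

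Let $\widehat p_n$ be the empirical law of $N_1,\dots,N_n$, and put $\mathcal C_n=\{q\in\mathcal N:d(q,\widehat p_n)\le n^{-1/3}\}$. Let $j_n$ be the least $j$ for which $\mathcal N_j$ meets $\mathcal C_n$, and put
$$\Lambda_n=\sup\{\lambda(q):q\in\mathcal N_{j_n}\cap\mathcal C_n\}.$$
Set $\Lambda_n=0$ if $\mathcal C_n$ is empty or the supremum is infinite. As a function of the counts, $\Lambda_n$ is measurable.

The Dvoretzky–Kiefer–Wolfowitz inequality $P(d(p,\widehat p_n)>x)\le2e^{-2nx^2}$ (Massart (1990)) shows that a.s. $p\in\mathcal C_n$ for all large $n$. Then $\mathcal C_n$ lies within distance $2n^{-1/3}$ of $p$. Let $j^*$ be the least index with $p\in\mathcal N_{j^*}$. The finitely many earlier sets are relatively closed, so they have positive distance from $p$. Hence $j_n=j^*$ eventually. Continuity of $\lambda$ on $\mathcal N_{j^*}$ gives, almost surely,
$$\Lambda_n\to EN,\qquad\Lambda_n\ge EN\ \text{ for all large }n. \tag{4.1}$$

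For $2^a\le n<2^{a+1}$ put $t=2^{a/4}$ and $\bar N_n=n^{-1}\sum_{i\le n}N_i$, and define
$$\rho_n=|\Lambda_n-\bar N_n|+2\tau_n(t)+n^{-1/8},\qquad K_n=\beta_n=\lceil\rho_n^{-1/5}\rceil.$$
For every fixed integer $T$ the strong law gives $\limsup_n\tau_n(t)\le\tau(T)$ a.s. Hence $\rho_n\to0$, $K_n\to\infty$ and $B_n^2\rho_n\to0$ a.s. By Lemma 2.3 it suffices to show that $\Delta_n=O(\rho_n)$ a.s.

The quantity $\bar N_n-\tau_n(t)$ is an average of iid variables in $[0,n^{1/4}]$ with mean $EN-\tau(t)$. By Hoeffding's inequality it exceeds its mean by more than $n^{-1/8}$ with probability at most $\exp(-2n^{1/4})$. Together with (4.1) this shows that a.s., for all large $n$,
$$\tau(t)+\tau_n(t)\le\rho_n. \tag{4.2}$$

Put $H_a=2^{-a}Z_{2^a}(\mathbb N\cap[1,t])+(2^{-a}V_a(t))^2$. Proposition 3.2 and (3.3) give
$$EH_a\le C\,2^{-3a/4}\big((a+1)^3+EQ\big).$$
So $\sum_a2^{a/2}EH_a<\infty$, and $H_a=o(2^{-a/2})$ a.s. By (3.1) and (3.2),
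$$\Delta_n\le3H_a+(2+3EQ)\tau(t)+3\bar Q_n\tau_n(t).$$
By (4.2) and the strong law for $\bar Q_n$, the right side is $O(\rho_n)$ a.s.

*a) implies c).* Let $m_n$ be weakly consistent on $\mathcal P(\mathcal N)$, and fix distinct points $x_0,x_1,\dots$ in $\mathbb R^k$. Let $N$ have law $p\in\mathcal N$, and let $L$ be independent of $N$ with $P(L=l)=2^{-l-1}$, $l\ge0$. For a map $s:\mathbb N_0\to\mathbb N_0$ define
$$\Phi^{s,p}=\begin{cases}N\varepsilon_{(x_L,L)}&\text{if }L\ge1,\\ N\varepsilon_{(x_{s(N)},0)}&\text{if }L=0.\end{cases}$$
This process belongs to $\mathcal P(\mathcal N)$. With $w_l=E[N1\{s(N)=l\}]$ we have, for $l\ge1$,
$$\mu(\{x_l\})=\frac{2^{-l}\lambda(p)+w_l}{2},\qquad m(x_l)=\frac{l\,2^{-l}\lambda(p)}{2^{-l}\lambda(p)+w_l}. \tag{4.3}$$

Let $\pi_{l,n}(s,p)$ be the probability that $m_n(x_l)>l/2$ when the sample is drawn from $\Phi^{s,p}$. Coupling the samples shows that $\pi_{l,n}(s,p)$ is continuous in $p$, and that
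$$|\pi_{l,n}(s,p)-\pi_{l,n}(s',p)|\le n\bar p(t)\quad\text{if }s=s'\text{ on }\{0,\dots,t\}. \tag{4.4}$$

For finitely supported $s$ and $a\in\mathbb N$, let $\mathcal N(s,a)$ be the set of $p\in\mathcal N$ for which there are *no* integers $l,n,t\ge a$ with
$$\pi_{l,n}(s,p)>\tfrac34,\qquad n\bar p(t)<\tfrac14,\qquad\tau^p(t)>1/l. \tag{4.5}$$
There are countably many such sets. Each is relatively closed, because each inequality in (4.5) defines an open set of laws. We show that $\lambda$ is continuous on each of them and that they cover $\mathcal N$.

Let $p\in\mathcal N(s,a)$ and take any $l>\max(a,\max s)$. Then $w_l=0$, so $m(x_l)=l$ and $\mu(\{x_l\})>0$. By consistency, the first inequality in (4.5) holds for some $n\ge a$. Choose $t\ge a$ such that the second also holds. Both remain true for all $q\in\mathcal N$ in a neighbourhood of $p$. If such a $q$ lies in $\mathcal N(s,a)$, the third inequality must fail, so $\tau^q(t)\le1/l$. This applies to $p$ as well, and therefore
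$$|\lambda(q)-\lambda(p)|\le\sum_{j\le t}j|q_j-p_j|+1/l.$$
Let $q\to p$ within $\mathcal N(s,a)$, and then let $l\to\infty$. This proves continuity.

Now suppose that some $p\in\mathcal N$ lies in none of the sets. Put $s_0\equiv0$ and $l_0=t_0'=0$, and proceed inductively. Since $p\notin\mathcal N(s_{j-1},a)$ for every $a$, there are integers
$$l_j,n_j,t_j>\max(j,l_{j-1},t_{j-1}')$$
which satisfy (4.5) with $s=s_{j-1}$. Choose an integer $t_j'>t_j$ with $\sum_{t_j<i\le t_j'}ip_i>1/l_j$, and put $s_j=s_{j-1}+l_j1_{(t_j,t_j']}$.

The intervals $(t_j,t_j']$ are disjoint and move to the right. So $s=\lim_js_j$ exists and agrees with $s_{j-1}$ on $\{0,\dots,t_j\}$. By (4.4) and (4.5), $\pi_{l_j,n_j}(s,p)>1/2$ for every $j$.

For the process $\Phi^{s,p}$ we have $w_{l_j}>1/l_j$. By (4.3),
$$\mu(\{x_{l_j}\})\ge\frac1{2l_j},\qquad m(x_{l_j})\le l_j^2\,2^{-l_j}\lambda(p)\le\frac{l_j}4\quad\text{for large }j.$$
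Consequently $\|m_{n_j}-m\|^2\ge l_j/32$ with probability greater than $1/2$ for all large $j$. Since $n_j\to\infty$, this contradicts weak consistency for $\Phi^{s,p}$. □

When the prior knowledge concerns only the mean of $N$, the criterion becomes explicit.

**Corollary 4.2** *Let $S\subset(0,\infty)$. An estimator that is weakly (equivalently, strongly) consistent for all processes with (1.1) and $EN\in S$ exists if and only if no point of $S$ is the limit of a strictly increasing sequence in $S$.*

*In particular, such an estimator exists if $EN$ is known. None exists if $EN$ is only known to be finite, or to lie in a given nondegenerate interval.*

**Proof:** Put $\mathcal N=\{p:\lambda(p)\in S\}$. Suppose first that every $c\in S$ has a gap $(c-\delta_c,c)$ containing no point of $S$. These gaps are disjoint, so $S$ is countable. Within $\mathcal N$,
$$\{\lambda=c\}=\{\lambda\le c\}\cap\{\lambda>c-\delta_c\}.$$
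By lower semicontinuity this is the intersection of a closed and an open set, and hence a countable union of closed sets. So condition c) of Theorem 4.1 holds.

Conversely, let $c\in S$ be the limit of a strictly increasing sequence in $S$, and suppose $\mathcal N=\bigcup_j\mathcal N_j$ as in c). The set $\{\lambda=c\}$ is complete for the stronger metric $d_*(p,q)=\sum_i(1+i)|p_i-q_i|$. By Baire's theorem there are $j$, $\eta>0$ and a law $p$ with mean $c$ such that $\mathcal N_j$ contains every $q$ with $\lambda(q)=c$ and $d_*(p,q)<\eta$.

Choose $\delta\in(0,1)$ with $2\delta(1+c)<\eta$ and $(1-\delta)c\in S$. For integers $i>c$ the laws
$$p^{(i)}=(1-\delta)p+\delta\big((1-c/i)\varepsilon_0+(c/i)\varepsilon_i\big)$$
have mean $c$ and satisfy $d_*(p,p^{(i)})\le2\delta(1+c)$. So they lie in $\mathcal N_j$. They converge in $d$ to $(1-\delta)p+\delta\varepsilon_0$, which has mean $(1-\delta)c\in S$. This limit belongs to $\mathcal N$, and hence to the relatively closed set $\mathcal N_j$. Thus $\lambda$ is not continuous on $\mathcal N_j$, a contradiction. □

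**Remark 4.3** *All the processes $\Phi^{s,p}$ satisfy $E\sum_je^{|Y_j|/2}<\infty$. So Theorem 4.1 and Corollary 4.2 remain true if the responses are required to have this exponential moment.*

## References

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist. 27*, 1115–1122.

Blanchard, M. and P. Jaillet (2023). Universal regression with adversarial responses. *Ann. Statist. 51*. arXiv:2203.05067.

Chiang, H. D., Y. Sasaki, and Y. Wang (2023). Genuinely robust inference for clustered data. arXiv:2308.10138.

Dembo, A. and Y. Peres (1994). A topological criterion for hypothesis testing. *Ann. Statist. 22*, 106–117.

Döhler, S. and L. Rüschendorf (2003). Nonparametric estimation of regression functions in point process models. *Stat. Inference Stoch. Process. 6*, 291–307.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

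Krzyżak, A., T. Linder, and G. Lugosi (1996). Nonparametric estimation and classification using radial basis function nets and empirical risk minimization. *IEEE Trans. Neural Networks 7*, 475–487.

Li, K. (2026). Generalized deep regression for repeated measurements. arXiv:2609.25605.

Lugosi, G. and K. Zeger (1995). Nonparametric estimation via empirical risk minimization. *IEEE Trans. Inform. Theory 41*, 677–687.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab. 18*, 1269–1283.

Nevalainen, J., S. Datta, and H. Oja (2014). Inference on the marginal distribution of clustered data with informative cluster size. *Statist. Papers 55*. arXiv:1803.01175.

Pollard, D. (1990). *Empirical Processes: Theory and Applications.* Institute of Mathematical Statistics.

Santhanam, N. and V. Anantharam (2015). Agnostic insurability of model classes. *J. Mach. Learn. Res. 16*. arXiv:1212.3866.

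Schapire, R. E., Y. Freund, P. Bartlett, and W. S. Lee (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist. 26*, 1651–1686.

Shimizu, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.

Srebro, N., K. Sridharan, and A. Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

Wu, C. and N. Santhanam (2020). Prediction with eventual almost sure guarantees. arXiv:2001.03710.

Yan, S., F. Yao, and H. Zhou (2025). Deep regression for repeated measurements. *J. Amer. Statist. Assoc.*
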